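# Poisson Mixed-Effects Models with Bounded Latent Means and Variances Are as Informative as Linear Ones, up to Dimension-Free Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized mixed-effects models, including neural ones, are fitted through a marginal likelihood with no closed form. It is therefore hard to tell how much the data reveal about the fixed effects and the random-effects covariance. We answer this question by comparison with the linear mixed model. Suppose the random effects are Gaussian and each natural parameter has mean and variance bounded by $B$. For Poisson responses, we prove that the Fisher information in every direction, and the Hellinger distance between any two models, are within constant factors of their linear counterparts. The constants depend only on $B$, and not on the number of observations, the number of random effects, or the design. The main tool is that the information is log-convex in the reciprocal of the exposure.

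For logistic responses the comparison fails in general. We prove it for the information when the random-effects design has small leverage. We prove it for the Hellinger distance when the rank is fixed and known, the design is well conditioned, and the group size exceeds a constant. These results give an oracle inequality for neural mixed-effects models fitted by marginal likelihood, which is informative once the number of groups exceeds the complexity of the networks.

## 1 Introduction

Counts and binary outcomes are often collected in groups, and a mixed-effects model separates what the groups share from what is particular to each. In the neural generalized mixed-effects model (NGMM) of Slavutsky, Salazar and Blei (2026), response $i$ of group $j$ follows an exponential family. Under the canonical link, its natural parameter is

$$
\eta_{ij}=f_\theta(x_{ij})+g_\psi(z_{ij})\gamma_j,\qquad \gamma_j\sim\mathcal N(0,I_k), \tag{1}
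$$

where $f_\theta$ and $g_\psi$ are neural networks. Linear networks give the classical generalized linear mixed model (GLMM).

Slavutsky et al. show how to approximate and differentiate the marginal likelihood. For the statistical error, they assume that the population maximizer is unique and apply M-estimation theory to a fixed architecture. This leaves a basic question: *which features of $f$ and $g$ does the marginal likelihood determine, and how precisely?*

For Gaussian responses the answer is explicit, because each group is a Gaussian vector. For other responses it is customary to reason with a working linear model (Breslow and Clayton, 1993). The usual justification requires the random effects to be estimated accurately. That requirement fails when counts are small and the random effects are about as numerous as the observations.

We show that the linear model nevertheless gives the right answer up to constants. Throughout, each $\eta_{ij}$ has bounded mean and variance.

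For Poisson responses, no other assumption is needed (Theorem 1). The comparison covers means and covariances jointly, singular covariances, and models of different ranks. For logistic responses an additional assumption is necessary. Small leverage suffices for the information. A well-conditioned design of known, fixed rank suffices for the Hellinger distance once the group size exceeds a constant (Theorem 3).

Likelihood theory bounds the Hellinger distance between the fitted and true distributions. Our comparison converts such bounds into explicit bounds on the networks (Theorem 4 and Corollary 5). In the Poisson case the constants do not depend on the group sizes or on $k$, and $k$ may be overspecified.

Related work is reviewed in §1.1. We state the comparison in §2 and apply it to estimation in §3. Limitations are discussed in §4. All proofs are in the appendices.

### 1.1 Related work

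Likelihood theory for GLMMs has mostly been developed one design at a time. Jiang, Wand and Bhaskaran (2022) and Maestrini, Bhaskaran and Wand (2023) obtain precise asymptotic variances for two-level models with growing groups and a fixed number of random effects per group. Jiang (2013) proves consistency for crossed effects by passing to subsets of the data, a device we also use. Cui and Xu (2026) develop asymptotic theory for marginal likelihood in high-dimensional latent variable models.

For neural models, Hasan et al. (2026) study approximation, consistency and prediction. Yan, Yao and Zhou (2023) and Li (2026) obtain nearly minimax rates for repeated measurements. Their target is the marginal mean of the response, whereas ours is the latent mean and covariance.

Two other lines of work are close in spirit. Grama and Nussbaum (1998) prove that nonparametric generalized linear models are asymptotically equivalent to Gaussian experiments, under smoothness and without random effects. Wei and Nguyen (2022) bound parameter distances by distances between group marginals for finite mixtures. We are not aware of an earlier comparison for GLMMs that includes covariance parameters and is uniform over dimensions and designs.

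Our log-convexity theorem is a Poisson analogue of a result of Klartag and Putterman (2023) for log-concave vectors observed in Gaussian noise. Its proof uses a discrete Bochner identity of the kind studied by Boudou et al. (2006). We also use the classical fact that harmonic numbers estimate the logarithm of a Poisson mean with very little bias (Grassberger, 1988).

## 2 Comparison with the linear mixed model

### 2.1 Setting

Fix one group with $n$ observations and drop the group index. Collect the network outputs in $f\in\mathbb R^n$ and in a matrix $G\in\mathbb R^{n\times k}$ with rows $g_i$. Given $\eta=f+G\gamma$, the responses are independent. They are either Poisson with means $e^{\eta_i}$, or Bernoulli with means $\sigma(\eta_i)=1/(1+e^{-\eta_i})$. Since $G$ is arbitrary, an entire dataset with crossed, nested or spatial effects is also a group in this sense.

The marginal law $P_{f,K}$ of $y$, with mass function $p$, depends on $G$ only through $K=GG^\top$. We fix $B\ge1$ and assume that every model under consideration satisfies

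$$
|f_i|\le B,\qquad K_{ii}\le B\qquad(i=1,\dots,n). \tag{2}
$$

The largest eigenvalue of $K$ may still be of order $n$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean or Frobenius norms and inner products.

A *direction* is a pair $(\delta,\Delta)$ of a vector and a symmetric matrix. By Gaussian integration by parts, the derivative of $p$ along $(f+s\delta,K+s\Delta)$ is $\mathcal Dp$, where

$$
\mathcal D=\delta^\top\nabla+\tfrac12\langle\Delta,\nabla^2\rangle
$$

and the derivatives act on $f$. This expression is defined for every direction, even when $K$ is singular. The score is $F=\mathcal Dp/p$, and the Fisher information is $\mathcal I=\mathbb E F^2$.

The corresponding linear mixed model is $\mathcal N(f,\Sigma)$ with $\Sigma=I+K$. Writing $\Omega=\Sigma^{-1}$, its Fisher information is

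$$
d^2=\delta^\top\Omega\delta+\tfrac12\bigl|\Omega^{1/2}\Delta\Omega^{1/2}\bigr|^2. \tag{3}
$$

For two models $(f,K)$ and $(f',K')$, we define $d$ by (3) with $\delta=f'-f$ and $\Delta=K'-K$.

Let $\mathrm{TV}$ denote total variation distance, and let $h^2=1-\int\sqrt{pp'}$ be the squared Hellinger distance. If $a_i$ are the eigenvalues of $\Omega^{1/2}\Delta\Omega^{1/2}$, the two linear models satisfy

$$
-\log(1-h^2)=\tfrac18\delta^\top(\Sigma+\Delta/2)^{-1}\delta+\tfrac12\sum_i\log\frac{1+a_i/2}{\sqrt{1+a_i}}.
$$

Their Hellinger distance is therefore within universal factors of $\min\{1,d\}$.

### 2.2 Poisson responses

The following is our main result (see Appendices B.2 and B.3 for the proof).

**Theorem 1 (Poisson comparison).** *For Poisson responses and models satisfying (2), the following hold for all $n$ and $k$.*

*(a) In every direction, $c\,d^2\le\mathcal I\le C\,d^2$.*

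*(b) For every pair of models,*

$$
c\min\{1,d\}\le \mathrm{TV}(P_{f,K},P_{f',K'})\le\sqrt2\,h(P_{f,K},P_{f',K'})\le C\min\{1,d\}.
$$

By (a), under any smooth parametrization of $(f,G)$, the Poisson information matrix lies between two constant multiples of the linear one in the positive semidefinite order. By (b), the number of independent groups needed to distinguish two models is the same in both settings, up to a constant factor.

Ordinary moments of the counts cannot give this result. Take $f=0$ and $k=1$, with half of the $g_i$ equal to $1$ and half equal to $-1$. The covariance of $y$ then dominates a positive multiple of $\mathbf 1\mathbf 1^\top$. Every linear statistic thus has a bounded signal-to-noise ratio for the intercept. Yet Theorem 1 shows that the information about the intercept is of order $n$.

The proof introduces an exposure $t>0$, so that $y_i$ has conditional mean $te^{\eta_i}$. Let $\mathcal I(t)$ be the resulting information. At a large constant exposure, logarithms of counts are accurate enough for a direct comparison. The next theorem carries that comparison back to $t=1$ (see Appendix B.1 for the proof).

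**Theorem 2 (Log-convexity in reciprocal exposure).** *Fix a Poisson model and a direction. Either $\mathcal I(t)=0$ for all $t>0$, or $\mathcal I(t)>0$ for all $t>0$ and $u\mapsto\log\mathcal I(1/u)$ is convex. In the second case, for $T\ge1$,*

$$
\mathcal I(1)\ge \mathcal I(T)\left(\frac{\mathcal I(T)}{\mathcal I(2T)}\right)^{2(T-1)}. \tag{4}
$$

Intuitively, information cannot appear abruptly as exposure grows, however large the dimension is. If doubling a large exposure gains only a bounded factor, a fixed fraction of the information was already present at $t=1$.

*Remark 1.* Theorem 1(b) does not extend to the unbounded divergence $-\log(1-h^2)$. For $K=\mathbf 1\mathbf 1^\top$ and $n\ge2$, the event $\gamma\le-\log n$ shows that $p(0)\ge\exp(-C\log^2n)$ for every $f$. This divergence is then at most $C\log^2 n$, whereas in the linear model it can be of order $n$.

### 2.3 Logistic responses

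Theorem 1 is false for logistic responses. If $f=0$ and $K=sI$, then $y$ is uniform on $\{0,1\}^n$ for every $s$. In this example each observation has its own random effect, which a leverage condition rules out.

Let $\Pi$ be the orthogonal projection onto the column space of $G$, and let $\Pi^\perp=I-\Pi$. The *leverage* is $\ell=\max_i\Pi_{ii}$. The next result is proved in Appendix B.4.

**Theorem 3 (Logistic comparison).** *For logistic responses and models satisfying (2), the upper bounds of Theorem 1 hold. In addition:*

*(a) There is $\ell_0>0$, depending only on $B$, such that $\ell\le\ell_0$ implies*

$$
\sqrt{\mathcal I}\ge c\,d-C\,|\Pi^\perp\Delta\Pi^\perp|.
$$

*(b) For each $k$ and $\lambda>0$, there are $n_0$ and $c'>0$, depending only on $(B,k,\lambda)$, with the following property. If $n\ge n_0$, $G^\top G\succeq\lambda nI_k$ and $\operatorname{rank}K'\le k$, then*

$$
\mathrm{TV}(P_{f,K},P_{f',K'})\ge c'\min\{1,d\}.
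$$

Differentiating in $(f,G)$ produces directions with $\Delta=\dot GG^\top+G\dot G^\top$, for which the last term in (a) vanishes. Under small leverage, the logistic and linear information matrices are therefore comparable, uniformly in $n$ and $k$. For example, a complete crossed layout with $q_1$ rows and $q_2$ columns has $\ell\le1/q_1+1/q_2$.

## 3 Analysis of estimation error

Consider $m$ independent groups of sizes $n_j$, and put $N=\sum_jn_j$. We write $x$ for all covariates, including $z$. The data follow (1) with true functions $(f^*,g^*)$.

Let $\mathcal A$ be a class of pairs $(f,g)$, with $g$ taking values in $\mathbb R^k$. We assume that the truth and all members of $\mathcal A$ satisfy $|f(x)|\le B$ and $|g(x)|^2\le B$. The truth need not belong to $\mathcal A$. If its width differs from $k$, we pad the narrower function with zeros when comparing them.

Let $(\hat f,\hat g)\in\mathcal A$ be a measurable estimator whose total marginal log-likelihood is within a constant $\kappa$ of the supremum over $\mathcal A$. The tolerance $\kappa$ allows for optimization and integration error. Let $\mathcal C$ be the logarithm of the size of a smallest $\rho$-net in $\mathcal A$, in the supremum norm of both components, with $\rho=1/(kN^4)$. Define

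$$
\mathcal E=1+\kappa+\mathcal C+N\inf_{(f,g)\in\mathcal A}\bigl(\|f-f^*\|_\infty^2+\|g-g^*\|_\infty^2\bigr).
$$

### 3.1 Fixed covariates

Let $d_j$ be the distance (3) from the true to the fitted model in group $j$, with $\Omega$ computed under the truth. The following bound is proved in Appendix B.5.

**Theorem 4 (Oracle inequality).** *For Poisson responses, arbitrary covariates and arbitrary group sizes,*

$$
\mathbb E\sum_{j=1}^m\min\{1,d_j^2\}\le C\,\mathcal E.
$$

*For logistic responses the same holds, with $C$ depending on $(B,k,\lambda)$, if $g^*$ has width $k$ and every group satisfies $n_j\ge n_0$ and $G_j^{*\top}G_j^*\succeq\lambda n_jI_k$.*

In the main case of Slavutsky et al., $g$ is constant within each group. Put $r=|g^*(z_j)|$, $\hat r=|\hat g(z_j)|$ and $\delta_i=\hat f(x_{ij})-f^*(x_{ij})$, and let $\bar\delta$ be the group average of the $\delta_i$. Then

$$
d_j^2=\sum_i(\delta_i-\bar\delta)^2+\frac{n_j\bar\delta^2}{1+n_jr^2}+\frac12\left(\frac{n_j(\hat r^2-r^2)}{1+n_jr^2}\right)^2.
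$$

For Poisson responses, Theorem 4 thus controls within-group contrasts, group levels and random-effect variances, each on its own scale. It remains valid when $r=0$.

### 3.2 Random covariates

Now suppose all groups have size $n$, and the covariates are drawn independently from a law $\nu$, independently of the random effects. Let $\mathcal K^*$ be the operator on $L^2(\nu)$ with kernel $\langle g^*(x),g^*(x')\rangle$, and define $\hat{\mathcal K}$ likewise. Let $\mathcal P$ be the orthogonal projection that removes the eigenfunctions of $\mathcal K^*$ with eigenvalue above $1/n$. Their number is at most the width of $g^*$. Below, $\|\cdot\|$ is the $L^2(\nu)$ or Hilbert–Schmidt norm.

**Corollary 5 (Recovery of the networks).** *For Poisson responses and every $n\ge2$,*

$$
\mathbb E\min\Bigl\{1,\ \|\hat f-f^*\|^2+\|\hat{\mathcal K}-\mathcal K^*\|^2+n\|\mathcal P(\hat f-f^*)\|^2+n\|\mathcal P(\hat{\mathcal K}-\mathcal K^*)\|^2\Bigr\}\le \frac{C\,\mathcal E}{m}.
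$$

*For logistic responses the same holds if $g^*$ has width $k$, $\int g^{*\top}g^*\,d\nu\succeq\lambda I_k$, and $n$ exceeds a threshold. The threshold and $C$ then depend on $(B,k,\lambda)$.*

The proof is in Appendix B.6. When $\mathcal E=o(m)$, the two projected squared errors are $O_P(\mathcal E/N)$. Outside the span of the random-effects features, the effective sample size is therefore the number of observations.

*Remark 2.* Let $k$ and $\kappa$ be fixed, and let $f^*$ and the $k$ coordinates of $g^*$ be $\beta$-Hölder on $[0,1]^p$. Sparse ReLU networks, with outputs projected onto the allowed range, give $\mathcal E$ of order $N^{p/(2\beta+p)}$ up to logarithms (Schmidt-Hieber, 2020, Theorem 5 and Lemma 5). If this is $o(m)$, the projected squared errors have the usual nonparametric order $N^{-2\beta/(2\beta+p)}$, up to logarithms. For bounded $n$, so do the unprojected errors.

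## 4 Discussion

Under (2), questions about the order of the information in a Poisson mixed model reduce to linear algebra with $(I+K)^{-1}$. The same is true for logistic models of small leverage.

Several limitations remain. The lower constants produced by our proof deteriorate very quickly with $B$, so they are not numerical approximations to standard errors. Theorem 4 is informative only when $\mathcal E$ is small relative to $m$. In particular, it gives no estimation rate for a single crossed or spatial dataset, although Theorem 1 applies there. We do not claim that the unprojected bounds in Corollary 5 are optimal when $n$ grows. Finally, we do not know the right comparison for binary responses with large leverage.

## Appendix A. Auxiliary results

We treat both families together. The exposure is $t\ge1$ for Poisson responses and $t=1$ for logistic responses. Let $\mu_i$ and $w_i$ be the conditional mean and variance of $y_i$ given $\eta$, and put

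$$
\zeta=\eta-f,\qquad \varepsilon=y-\mu.
$$

Norms $\|\cdot\|_q$ refer to the joint law of $(\gamma,y)$. By (2), $\|e^{|\eta_i|}\|_q\le C_q$ for every $q$.

Given a direction, set $b=\Omega\delta$ and $M=\frac12\Omega\Delta\Omega$. Then

$$
d^2=b^\top\delta+\langle M,\Delta\rangle=b^\top\Sigma b+2|\Sigma^{1/2}M\Sigma^{1/2}|^2. \tag{5}
$$

In particular, $|b|$, $|G^\top b|$, $|M|$, $|MG|$ and $|G^\top MG|$ are all at most $d$.

We use three standard inequalities.

First, under a density proportional to $e^{-U}$ with $\nabla^2U\succ0$, one has $\operatorname{Var}H\le\mathbb E[\nabla H^\top(\nabla^2U)^{-1}\nabla H]$ (Brascamp and Lieb, 1976). Applied to the posterior of $\gamma$, this gives

$$
\operatorname{Var}(H(\eta)\mid y)\le\mathbb E[\nabla H^\top V\nabla H\mid y],\qquad V=G\bigl(I+G^\top\operatorname{diag}(w)G\bigr)^{-1}G^\top\preceq\operatorname{diag}(1/w). \tag{6}
$$

Second, polynomials of degree at most four in $\gamma$ satisfy $\|\cdot\|_8\le C\|\cdot\|_2$ (Janson, 1997, Theorem 5.10).

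Third, martingale differences satisfy $\|\sum_iZ_i\|_4^2\le C\sum_i\|Z_i\|_4^2$, by the inequalities of Burkholder (1973) and Minkowski. This extends to variables $Z_J$ indexed by sets with $1\le|J|\le4$. Suppose $Z_J$ depends only on $(\gamma,y_J)$, and has conditional mean zero whenever any one $y_i$ with $i\in J$ is integrated out. Then

$$
\Bigl\|\sum_JZ_J\Bigr\|_4^2\le C\sum_J\|Z_J\|_4^2. \tag{7}
$$

To see this, fix $|J|$ and group the terms by their largest index, which gives martingale differences. Within each group, add that response to the filtration and repeat with the next largest index.

For a smooth function $R(y,\eta)$, defined for all $\eta\in\mathbb R^n$, write $\bar R(\eta)=\sum_yR(y,\eta)p(y\mid\eta)$. All such functions below, and their derivatives, grow at most polynomially in $y$ and exponentially in $\eta$. This justifies differentiation and Gaussian integration by parts. Derivatives of $R$ are taken in $\eta$ with $y$ fixed. Define

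$$
S=b^\top(\zeta+\varepsilon)+(\zeta+\varepsilon)^\top M(\zeta+\varepsilon)-\langle M,K\rangle-\sum_iM_{ii}w_i,
$$

$$
\mathcal GR=\bigl(b+2M(\zeta+\varepsilon)\bigr)^\top\nabla R+\langle M,\nabla^2R\rangle.
$$

**Lemma 6 (Representation of the score).** *We have*

$$
\mathbb E\,\mathcal D\bar R=\mathbb E[RS]+\mathbb E\,\mathcal GR,\qquad F=\mathbb E[S\mid y],\qquad\|S\|_4\le Ct^2d.
$$

*If $t=1$ and $R$ is a function of $y$ with $|R|\le1$, then $|\mathbb E\,\mathcal D^2\bar R|\le Cd^2$.*

*Proof.* For $(u,v)\in\mathbb R^k\times\mathbb R^n$, let $\Phi(u,v)=\mathbb E\bar R(\eta+Gu+v)$. A change of measure gives

$$
\Phi(u,v)=\mathbb E[R(y,\eta+v)L(u,v)],\qquad L(u,v)=e^{u^\top\gamma-|u|^2/2}\prod_i\frac{p(y_i\mid\eta_i+v_i)}{p(y_i\mid\eta_i)}.
$$

Let $\Gamma=[G\ \ I]$, so that $\Gamma\Gamma^\top=\Sigma$. Applying $\mathcal D$ to $\bar R$ corresponds to applying

$$
\tilde{\mathcal D}=(\Gamma^\top b)^\top\nabla_{u,v}+\langle\Gamma^\top M\Gamma,\nabla^2_{u,v}\rangle
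$$

to $\Phi$. Both coefficient arrays have norm at most $d$, by (5).

At zero, $\nabla L=(\gamma,\varepsilon)$ and $\nabla^2L=\nabla L\nabla L^\top-\operatorname{diag}(\mathbf 1_k,w)$. Hence $\tilde{\mathcal D}L(0)=S$, and the product rule gives the first identity. Taking $R$ to depend only on $y$ gives the second. The two bounds follow once we show that, for every tensor $A$ of order $r\le4$,

$$
\|\langle A,\nabla^rL(0)\rangle\|_4\le Ct^r|A|. \tag{8}
$$

Fix which slots of $A$ correspond to $u$ and which to $v$. For a tuple $\mathbf i$ of $v$-indices, contracting the $u$-slots gives a Hermite polynomial $A_{\mathbf i}(\gamma)$. These polynomials satisfy $\sum_{\mathbf i}\|A_{\mathbf i}\|_8^2\le C|A|^2$, which proves (8) if there are no $v$-slots.

Otherwise, $A_{\mathbf i}$ is multiplied by one factor $\partial^ap(y_i\mid\eta_i)/p(y_i\mid\eta_i)$ for each distinct index $i$ in $\mathbf i$, where $a$ is its multiplicity. Given $\gamma$, these factors are independent and centered. They are bounded in the logistic case, and are polynomials of degree at most $a$ in $(y_i,\mu_i)$ in the Poisson case. Their product therefore has $L^8$ norm at most $Ct^r$. Only boundedly many tuples share the same set of indices, so Hölder's inequality and (7) give (8). ∎

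**Lemma 7 (A lower bound on the information).** *If $W(y,\eta)$ satisfies $\bar W=b^\top\zeta+\zeta^\top M\zeta$, then*

$$
\sqrt{\mathcal I\operatorname{Var}W}\ge d^2-|\mathbb E\,\mathcal GW|-Ct^2d\,\bigl(\mathbb E[\nabla W^\top V\nabla W]\bigr)^{1/2}.
$$

*Proof.* By (5), $\mathbb E\,\mathcal D\bar W=d^2$. Lemma 6 then gives

$$
\mathbb E[WF]=d^2-\mathbb E\,\mathcal GW-\mathbb E\bigl[(W-\mathbb E[W\mid y])S\bigr].
$$

Since $\mathbb EF=0$, the left side is at most $\sqrt{\mathcal I\operatorname{Var}W}$. Bound the last term by Cauchy–Schwarz and (6). ∎

For $J\subseteq\{1,\dots,n\}$, let $d(J)$ be the quantity (3) computed from the observations in $J$ alone.

**Lemma 8 (Deleting an observation).** *The function $d(J)$ is nondecreasing in $J$. There is $C_1$, depending only on $B$, such that among any three distinct elements of $J$, some element $i$ satisfies $d(J\setminus\{i\})\ge d(J)/C_1$.*

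*Proof.* By duality,

$$
d(J)=\sup\frac{b^\top\delta+\langle M,\Delta\rangle}{\bigl(b^\top\Sigma b+2|\Sigma^{1/2}M\Sigma^{1/2}|^2\bigr)^{1/2}}, \tag{9}
$$

where $b$ and the symmetric matrix $M$ now range over all nonzero pairs supported on $J$. This proves monotonicity.

Let $E_i$ set entry $i$ of $b$, and row and column $i$ of $M$, to zero. Since $|b_i|\le|\Sigma^{1/2}b|$ and $\Sigma_{ii}\le1+B$, the operator $E_i$ has norm at most $(1+\sqrt{1+B})^2$ for the norm in the denominator of (9).

For three distinct indices, the product of the operators $I-E_i$ is zero, because an entry has at most two indices. Expanding this product writes $(b,M)$ as a sum of seven terms, each of norm at most $C$ times that of $(b,M)$. Each term omits one of the three indices from its support. Applying (9) to each term proves the claim. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 2

Here $t>0$ is arbitrary, and a dot denotes differentiation in $\tau=\log t$.

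We first check that sums may be differentiated term by term. Let $U=\sum_i\mu_i$ and $Y=\sum_iy_i$. Then

$$
p(y\mid\eta)\le U^Ye^{-U}/Y!\le2^Ye^{-U/2}.
$$

Restricting $\gamma$ to a ball gives $p(y)\ge\exp(-C'(1+Y)^2)$, where $C'$ depends on the model and is locally uniform in $t$. Thus $\log\mathbb E[e^{U/2}\mid y]$ grows at most quadratically in $Y$. Every posterior moment of $\mu$, and hence $F$, grows at most polynomially. Since $y$ has all moments, every sum below converges locally uniformly in $t$.

Let $D_iH(y)=H(y+\mathbf e_i)-H(y)$, where $\mathbf e_i$ is a coordinate vector. Put

$$
a_i=\mathbb E[\mu_i\mid y],\qquad a_{il}=\mathbb E[\mu_i\mu_l\mid y],\qquad c_{il}=a_{il}-a_ia_l.
$$

The form of the Poisson likelihood gives

$$
a_i(y)=\frac{(y_i+1)p(y+\mathbf e_i)}{p(y)},\qquad a_{il}(y)=a_i(y)\,a_l(y+\mathbf e_i),\qquad\dot a_i=a_i-\sum_lc_{il}.
$$

It also gives $\dot p(y)=\sum_i[y_ip(y)-(y_i+1)p(y+\mathbf e_i)]$. The coefficients of this equation do not involve $f$, so $\mathcal Dp$ satisfies it too. Therefore

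$$
\dot F=-\sum_la_lD_lF,\qquad\frac{d}{d\tau}\mathbb EH=\mathbb E\Bigl[\dot H+\sum_la_lD_lH\Bigr] \tag{10}
$$

for functions $H(y,\tau)$. Taking $H=F^2$ yields

$$
\dot{\mathcal I}=\mathbb E\sum_ia_i(D_iF)^2\ge0. \tag{11}
$$

Differencing the first equation in (10) gives

$$
a_iD_i\dot F=-\sum_l(c_{il}D_lF+a_{il}D_iD_lF).
$$

We also have

$$
a_lD_l\bigl[a_i(D_iF)^2\bigr]=a_{il}(D_iF+D_iD_lF)^2-a_ia_l(D_iF)^2.
$$

Now apply (10) to $H=\sum_ia_i(D_iF)^2$. After cancellation,

$$
\ddot{\mathcal I}=\dot{\mathcal I}+Q_1-2Q_2, \tag{12}
$$

where

$$
Q_1=\mathbb E\sum_{i,l}a_{il}(D_iD_lF)^2,\qquad Q_2=\mathbb E\sum_{i,l}c_{il}D_iF\,D_lF.
$$

Next consider the operator $\mathcal LH(y)=\sum_i[\mu_iD_iH(y)-y_iD_iH(y-\mathbf e_i)]$. Poisson summation by parts and direct differencing give

$$
\mathbb E[\tilde H\,\mathcal LH\mid\eta]=-\sum_i\mu_i\mathbb E[D_i\tilde H\,D_iH\mid\eta],\qquad D_i\mathcal LH=\mathcal LD_iH-D_iH.
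$$

It follows that $\mathbb E[F\mathcal LF]=-\dot{\mathcal I}$ and $\mathbb E(\mathcal LF)^2=\dot{\mathcal I}+Q_1$. Moreover, $\mathbb E\operatorname{Var}(\mathcal LF\mid y)=Q_2$. Wherever $\mathcal I>0$, Cauchy–Schwarz therefore gives

$$
\dot{\mathcal I}+Q_1-Q_2=\mathbb E\bigl(\mathbb E[\mathcal LF\mid y]\bigr)^2\ge\dot{\mathcal I}^2/\mathcal I.
$$

Finally, apply (6) to $\sum_i\mu_iD_iF(y)$ with $y$ fixed. Since $\partial_i\mu_i=w_i=\mu_i$, we obtain $Q_2\le\dot{\mathcal I}$. Substituting both bounds in (12),

$$
\ddot{\mathcal I}\ge\dot{\mathcal I}^2/\mathcal I-\dot{\mathcal I}.
$$

Equivalently, $(\partial_\tau^2+\partial_\tau)\log\mathcal I\ge0$, which is convexity in $u=e^{-\tau}$.

By (11), the set of $u$ on which $\mathcal I>0$ is empty or an interval $(0,u_0)$. A convex function cannot tend to $-\infty$ at a finite endpoint, so continuity of $\mathcal I$ forces $u_0=\infty$. Extrapolating the chord through $u=1/(2T)$ and $u=1/T$ gives (4). ∎

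### B.2 Proof of Theorem 1(a)

Lemma 6 gives $\mathcal I(t)\le Ct^4d^2$ for $t\ge1$. For the lower bound, assume $d>0$. We construct a function $W$ for Lemma 7 that barely depends on $\eta$ when $t$ is large.

Let $H_a(y)=\sum_{r=1}^yr^{-a}$ for $a=1,2$. Define

$$
\chi_i=\mathbb E[H_1(y_i)\mid\eta],\qquad\xi_i=H_1(y_i)-\chi_i,\qquad v_i=\mathbb E[\xi_i^2+H_2(y_i)\mid\eta].
$$

For a Poisson response, $\partial_i\mathbb E[H(y_i)\mid\eta]=\mathbb E[y_i(H(y_i)-H(y_i-1))\mid\eta]$. For $y\ge1$, the backward differences of $H_1$ and $H_1^2+H_2$ are $1/y$ and $2H_1(y)/y$. Hence

$$
\partial_i\chi_i=1-e^{-\mu_i},\qquad\partial_iv_i=2\chi_i-2\chi_i(1-e^{-\mu_i})=2\chi_ie^{-\mu_i}.
$$

Set $X=\zeta+\xi$ and

$$
W=b^\top X+X^\top MX+\sum_iM_{ii}\bigl(H_2(y_i)-v_i\bigr).
$$

Then $\bar W=b^\top\zeta+\zeta^\top M\zeta$, which has variance at most $d^2$. The remainder is

$$
W-\bar W=\sum_i\Bigl[(b+2M\zeta)_i\xi_i+M_{ii}\bigl(\xi_i^2+H_2(y_i)-v_i\bigr)\Bigr]+\sum_{i\ne l}M_{il}\xi_i\xi_l.
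$$

Since $0\le\chi_i\le\mu_i$ and $|\xi_i|\le y_i+\mu_i$, inequality (7) gives $\operatorname{Var}W\le Ct^4d^2$.

Put $\phi_i=b_i+2(MX)_i-2M_{ii}\chi_i$. Using $\partial_iX_i=e^{-\mu_i}$, we find

$$
\partial_iW=e^{-\mu_i}\phi_i,
$$

$$
\partial_l\partial_iW=2M_{il}e^{-\mu_i-\mu_l}-\mathbf 1_{\{i=l\}}e^{-\mu_i}\bigl(\mu_i\phi_i+2M_{ii}(1-e^{-\mu_i})\bigr).
$$

Gaussian moment bounds and (7) give

$$
\sum_i\|\phi_i\|_4^2+\sum_i\|(b+2M(\zeta+\varepsilon))_i\|_4^2\le Ct^2d^2.
$$

For every positive integer $q$ we have $e^{-\mu_i}\le q!\,t^{-q}e^{-q\eta_i}$. Every term in the derivatives of $W$ contains such a factor. Using $V\preceq\operatorname{diag}(1/\mu)$ and Hölder's inequality, and taking $q$ large enough, we obtain

$$
|\mathbb E\,\mathcal GW|\le Ct^{-1}d^2,\qquad\mathbb E[\nabla W^\top V\nabla W]\le Ct^{-6}d^2.
$$

The right side of Lemma 7 is thus at least $(1-C/t)d^2$. For some $T$ depending only on $B$, it follows that $\mathcal I(T)\ge cd^2$. Also $\mathcal I(2T)\le Cd^2$. Inequality (4) now gives $\mathcal I(1)\ge cd^2$. ∎

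### B.3 Proof of Theorem 1(b)

The first two steps apply to both families.

*Upper bound.* The inequality $\mathrm{TV}\le\sqrt2h$ is standard. Since $h\le1$, we may assume $0<d\le1/8$. Every model on the segment $(f+s\delta,K+s\Delta)$, $0\le s\le1$, satisfies (2). Also $\Sigma+s\Delta\succeq\Sigma/2$, so (3) evaluated at any point of the segment gives a value at most $(2d)^2$. By Lemma 6, the information $\mathcal I_s$ along the segment is at most $Cd^2$. Hence

$$
\sqrt2\,h\le\tfrac12\int_0^1\sqrt{\mathcal I_s}\,ds\le Cd.
$$

*Small distances.* Again let $0<d\le1/8$. Let $\psi(s)$ be the expectation of $\operatorname{sign}F(y)$ at point $s$ of the segment, where $F$ is the score at $s=0$. Then $\psi'(0)=\|F\|_1$, and Lemma 6 gives $|\psi''|\le Cd^2$. By Hölder's inequality, $\|F\|_1\ge\|F\|_2^3/\|F\|_4^2$. Since $\|F\|_4\le Cd$,

$$
2\,\mathrm{TV}\ge\psi(1)-\psi(0)\ge c\,\mathcal I^{3/2}/d^2-Cd^2. \tag{13}
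$$

For Poisson responses, part (a) now provides $c_0>0$ such that $\mathrm{TV}\ge cd$ whenever $d\le c_0$.

*Large distances.* Suppose $d>c_0$. Starting from $J=\{1,\dots,n\}$, delete observations by Lemma 8 for as long as $d(J)>c_0$ and $|J|\ge3$. Deleting observations cannot increase total variation.

If the process ends with $d(J)\le c_0$, then $d(J)>c_0/C_1$. The bound for small distances gives $\mathrm{TV}\ge c$.

Otherwise, $|J|\le2$ and $d(J)>c_0$. The pairs of models in dimension at most two with $d\ge c_0$ form a compact set, on which total variation is continuous. It is also positive there, because the moments

$$
\mathbb Ey_i=e^{f_i+K_{ii}/2},\qquad\mathbb E[y_i(y_l-\mathbf 1_{\{i=l\}})]=\mathbb Ey_i\,\mathbb Ey_l\,e^{K_{il}}
$$

determine $(f,K)$. Again $\mathrm{TV}\ge c$. ∎

### B.4 Proof of Theorem 3

The upper bounds were proved in Lemma 6 and Appendix B.3.

*Part (a).* Let $\xi_i=\varepsilon_i/w_i$ be the working residuals, and set

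$$
W=b^\top(\zeta+\xi)+\zeta^\top M\zeta+2\zeta^\top M\xi+\sum_{i\ne l}M_{il}\xi_i\xi_l.
$$

This function satisfies the hypothesis of Lemma 7. Since $1/w_i\le4e^{|\eta_i|}$, inequality (7) gives $\operatorname{Var}W\le Cd^2$.

From $\partial_i\xi_i=-1+(2\mu_i-1)\xi_i$ we get

$$
\partial_iW=\xi_i\Bigl(\phi_i+\sum_{l\ne i}\phi_{il}\xi_l\Bigr),
$$

where now

$$
\phi_i=(2\mu_i-1)(b+2M\zeta)_i+2M_{ii},\qquad\phi_{il}=2(2\mu_i-1)M_{il}.
$$

These coefficients depend only on $\eta$, and $\sum_i\|\phi_i\|_8^2\le Cd^2$. Conditional independence gives

$$
\mathbb E[(\partial_iW)^2\mid\eta]=\frac{\phi_i^2}{w_i}+\sum_{l\ne i}\frac{\phi_{il}^2}{w_iw_l},\qquad\mathbb E[\partial_iW\,\partial_lW\mid\eta]=\frac{\phi_{il}\phi_{li}}{w_iw_l}\quad(i\ne l).
$$

By (6), $V=\Pi V\Pi\preceq\Pi\operatorname{diag}(1/w)\Pi$, so $V_{ii}\le\sum_l\Pi_{il}^2/w_l$. Since $\sum_l\Pi_{il}^2=\Pi_{ii}$ and $V_{il}^2\le V_{ii}V_{ll}$, every entry satisfies $\|V_{il}\|_2\le C\ell$. The matrix $V$ depends only on $\eta$, and hence

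$$
\mathbb E[\nabla W^\top V\nabla W]\le C\ell d^2.
$$

Next, $\mathbb E[\partial_iW\mid\eta]=0$ and $\mathbb E[\varepsilon_l\partial_iW\mid\eta]=\mathbf 1_{\{i=l\}}\phi_i$. Differentiating the first identity gives $\mathbb E[\partial_l\partial_iW\mid\eta]=-\mathbf 1_{\{i=l\}}\phi_i$. Therefore

$$
|\mathbb E\,\mathcal GW|=\Bigl|\sum_iM_{ii}\mathbb E\phi_i\Bigr|\le Cd\,|\operatorname{diag}M|.
$$

For any matrix $A$, Cauchy–Schwarz gives $|\operatorname{diag}(\Pi A)|\le\sqrt\ell\,|A|$. Write $M=\Pi M+\Pi^\perp M\Pi+\Pi^\perp M\Pi^\perp$ and use $\Omega\Pi^\perp=\Pi^\perp$. This yields

$$
|\operatorname{diag}M|\le2\sqrt\ell\,d+\tfrac12|\Pi^\perp\Delta\Pi^\perp|.
$$

Lemma 7 now proves (a) for sufficiently small $\ell_0$.

*Part (b), small distances.* Put $\Lambda=\max\{1,B/\ell_0\}$. Suppose that $G^\top G\succeq\Lambda I_k$, $\operatorname{rank}K'\le k$ and $d\le1/8$. Then $\ell\le\ell_0$.

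Let $A=\Omega^{1/2}\Delta\Omega^{1/2}$, so that $|A|\le\sqrt2d$. Write $\Omega^{1/2}K'\Omega^{1/2}=K\Omega+A$ in blocks according to $\Pi$ and $\Pi^\perp$. Its first diagonal block has size $k$ and is at least $I/4$. The whole matrix has rank at most $k$, so the Schur complement of that block vanishes. Consequently,

$$
|\Pi^\perp\Delta\Pi^\perp|=|\Pi^\perp A\Pi^\perp|\le4|A|^2\le8d^2.
$$

By (a) and (13), there is $c_0>0$ such that $\mathrm{TV}\ge cd$ whenever $d\le c_0$.

*Part (b), reduction of large distances.* Draw $n_1$ rows of $G$ without replacement. Their Gram matrix has mean at least $\lambda n_1I$, and its expected squared Frobenius deviation from the mean is at most $B^2n_1$. Choose $n_1$ with $\lambda n_1-B\sqrt{n_1}\ge\Lambda$. For $n\ge n_1$, some set $J_0$ of $n_1$ rows then has Gram matrix at least $\Lambda I$. The bound for small distances applies to every $J\supseteq J_0$.

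If $d>c_0$, delete observations outside $J_0$ by Lemma 8. Either we reach $c_0/C_1<d(J)\le c_0$, and then $\mathrm{TV}\ge c$, or we stop with $|J|\le n_1+2$ and $d(J)>c_0$. In the second case, some entry of $\delta$ or $\Delta$ exceeds, in absolute value, a positive constant depending only on $(B,\lambda)$. It remains to prove the following claim.

*Claim.* Fix $(B,k,\lambda)$. Along any sequence of pairs as in (b) with $n\to\infty$ and $\mathrm{TV}\to0$, all entries of $\delta$ and $\Delta$ tend to zero uniformly.

It suffices to prove this along a further subsequence of any given subsequence. Write $K'=G'G'^\top$, where $G'$ has $k$ columns. Couple the two models so that $y=y'$ with probability tending to one. Pass to a subsequence along which $(\gamma,\gamma')$ converges in law and the empirical distribution of $\vartheta_i=(f_i,g_i,f_i',g_i')$ converges to a law $\pi$.

For every continuous function $a$, the average $n^{-1}\sum_ia(\vartheta_i)(y_i-\sigma(f_i+g_i\gamma))$ tends to zero in probability. The same holds for the primed model. Using a countable dense set of functions $a$, the limiting pair $(\gamma,\gamma')$ almost surely satisfies

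$$
f+g\gamma=f'+g'\gamma'\qquad\text{for $\pi$-almost every }(f,g,f',g').
$$

Multiply by $g^\top$ and integrate. Since $\int g^\top g\,d\pi\succeq\lambda I$, the limiting $\gamma$ is a deterministic affine function of $\gamma'$. Both vectors are standard Gaussian in $\mathbb R^k$, so $\gamma=O\gamma'$ for an orthogonal matrix $O$. Along the subsequence, $\gamma-O\gamma'\to0$ in probability, and hence in $L^1$.

Let $\Psi(f,g)=\mathbb E[\sigma(f+g\gamma)(1,\gamma)]$. Uniformly in $i$,

$$
\Psi(f_i,g_i)-\Psi(f_i',g_i'O^\top)=\mathbb E[y_i(1,\gamma)-y_i'(1,O\gamma')]\to0.
$$

The map $\Psi$ is the gradient of the strictly convex function $\mathbb E\log(1+e^{f+g\gamma})$. It is therefore injective, with a uniformly continuous inverse on the image of the compact parameter set. Thus $(f_i,g_i)-(f_i',g_i'O^\top)\to0$ uniformly in $i$, which proves the claim. ∎

### B.5 Proof of Theorem 4

Write $\alpha=(f,g)$, and let $h_j(\alpha)$ be the Hellinger distance from the truth in group $j$. By Theorems 1(b) and 3(b), it suffices to show that

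$$
\mathbb E\sum_jh_j^2(\hat\alpha)\le C\mathcal E. \tag{14}
$$

We use the likelihood-ratio argument of Wong and Shen (1995).

Put $Y=e^{2B}mN$. By Markov's inequality, $\sum_{ij}y_{ij}>Y$ with probability at most $1/m$. This event contributes at most one to (14).

Fix a net point and a group, let $\eta$ be the corresponding predictor, and put $r=\rho(1+|\gamma|)$. For any $\alpha$ within $\rho$ of the net point, the predictor $\eta'$ satisfies $|\eta_i'-\eta_i|\le r$. Both log-partition functions are increasing, so

$$
p(y\mid\eta')\le e^{2r\sum_iy_i}\,p(y\mid\eta-r\mathbf 1).
$$

Hence $\bar p_j(y)=\mathbb E_\gamma[e^{2rY}p(y\mid\eta-r\mathbf 1)]$ dominates the marginal $p_{\alpha,j}(y)$ whenever $\sum_iy_i\le Y$.

In either family, the $L^1$ distance between two laws of one response is at most twice the difference of their means. By the choice of $\rho$,

$$
\sum_y|\bar p_j(y)-p_{\alpha,j}(y)|\le\mathbb Ee^{2rY}-1+4\sum_i\mathbb E[re^{\eta_i'}]\le CN^{-2}.
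$$

It follows that

$$
\beta:=\prod_j\sum_y\sqrt{\bar p_j(y)p_j^*(y)}\le\exp\Bigl(C-\sum_jh_j^2(\alpha)\Bigr).
$$

Let $Z$ be the sum, over net points, of $\beta^{-1}\prod_j(\bar p_j/p_j^*)^{1/2}$ evaluated at the data. Then $\mathbb EZ=e^{\mathcal C}$. Write $p_\alpha$ and $p^*$ for the likelihoods of the whole dataset. On the event $\sum_{ij}y_{ij}\le Y$, every fixed $\alpha_0\in\mathcal A$ satisfies

$$
\sum_jh_j^2(\hat\alpha)\le C+\log(1+Z)+\frac\kappa2+\frac12\Bigl[\log\frac{p^*}{p_{\alpha_0}}\Bigr]_+.
$$

By Jensen's inequality, $\mathbb E\log(1+Z)\le\mathcal C+1$. The negative part of $\log(p^*/p_{\alpha_0})$ has mean at most one, so its positive part has mean at most $\mathrm{KL}(p^*\|p_{\alpha_0})+1$.

Finally, generate both models from the same random effects. The conditional divergence for one response is at most $(\eta-\eta^*)^2e^{|\eta|+|\eta^*|}$. By convexity of the divergence and Cauchy–Schwarz,

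$$
\mathrm{KL}(p^*\|p_{\alpha_0})\le CN\bigl(\|f_0-f^*\|_\infty^2+\|g_0-g^*\|_\infty^2\bigr).
$$

Taking the infimum over $\alpha_0$ proves (14). ∎

### B.6 Proof of Corollary 5

The proof of (14) also applies to the joint law of a group's covariates and responses. One integrates over the covariates whenever summing over $y$. It gives $\mathbb E\bar h^2(\hat\alpha)\le C\mathcal E/m$, where $\bar h^2(\alpha)$ is the squared Hellinger distance averaged over a fresh design.

Fix $\alpha$. For Poisson responses, Theorem 1(b) gives

$$
\bar h^2(\alpha)\ge c\,\mathbb E\min\{1,d(J)^2\} \tag{15}
$$

with $J$ the whole group.

For logistic responses, let $J$ consist of the last $\lfloor n/2\rfloor$ observations. For large $n$, Chebyshev's inequality shows that the other observations have Gram matrix at least $\lambda nI/4$ with probability at least $1/2$. This event is independent of $d(J)$. Theorem 3(b) and Lemma 8 therefore give (15), with a constant depending on $(B,k,\lambda)$. In both cases $|J|\ge\max\{2,n/3\}$.

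For a choice of $(b,M)$ depending on the design, let $Z$ be the numerator in (9) and $U$ the squared denominator. Splitting $\mathbb EZ$ according to whether $d(J)\le1$, and applying Cauchy–Schwarz, gives

$$
\mathbb E\min\{1,d(J)^2\}\ge\frac{(\mathbb EZ)^2}{2\,\mathbb EU+2\,\mathbb EZ^2}. \tag{16}
$$

Now let $\delta=f-f^*$ and $\Delta=\mathcal K-\mathcal K^*$ denote the errors as a function and a kernel. Both are bounded by $2B$. If $a$ is in the range of $\mathcal P$, then $\langle a,\mathcal K^*a\rangle\le\|a\|^2/n$. The vector with entries $b_i=a(x_i)$ on any fixed subset of the observations, and zero elsewhere, thus satisfies

$$
\mathbb E[b^\top\Sigma b]\le n(1+B)\|a\|^2+n^2\langle a,\mathcal K^*a\rangle\le Cn\|a\|^2. \tag{17}
$$

*The mean.* Take $a=\mathcal P\delta$, $b_i=a(x_i)$ on $J$, and $M=0$. Then $\mathbb EZ=|J|\,\|a\|^2$. Both $\mathbb EU$ and $\operatorname{Var}Z$ are at most $Cn\|a\|^2$. So (16) is at least $c\min\{1,n\|\mathcal P\delta\|^2\}$.

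*The covariance.* Let $a(x,x')$ be the kernel of $\mathcal P\Delta$. Let $A_{il}=a(x_i,x_l)/n$ for distinct $i,l\in J$, with all other entries zero. Take $b=0$ and $M=(A+A^\top)/2$. Then

$$
\mathbb EZ=\frac{|J|(|J|-1)}n\|a\|^2\ge cn\|a\|^2.
$$

Only $O(n^3)$ pairs of terms in $Z$ are correlated, so $\operatorname{Var}Z\le Cn\|a\|^2$. Also $U\le2(1+nB)|\Sigma^{1/2}A|^2$. Applying (17) to column $l$ of $A$, conditionally on $x_l$, gives $\mathbb EU\le Cn\|a\|^2$. So (16) is at least $c\min\{1,n\|\mathcal P\Delta\|^2\}$.

*The unprojected errors.* Restricting to two observations $i,l\in J$ gives $d(J)^2\ge c(\delta(x_i)^2+\Delta(x_i,x_l)^2)$. These errors are bounded, so

$$
\mathbb E\min\{1,d(J)^2\}\ge c(\|\delta\|^2+\|\Delta\|^2).
$$

Adding the three bounds and using (15) completes the proof. ∎
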